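# Logarithmic Sample Complexity for the Sequential Multi-Item Newsvendor Problem with Bounded, Discrete and Affiliated Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A firm stocks $d$ items in sequence and observes each demand before stocking the next item. Demands are dependent integers between $0$ and $L$. The data are $n$ independent, uncensored past seasons. We ask what non-parametric information about the joint distribution makes a small $n$ sufficient.

**Academic/Practical relevance.** Shape information has been proposed as a remedy for scarce data, mainly for a single item. Scarcity is more serious with many items, because the joint distribution has exponentially many parameters.

**Methodology.** We assume that demand is affiliated, which is a sign condition on the mixed differences of the log mass function. We prove a structure theorem for affiliated distributions and use it to build an estimator, an ambiguity set and protection curves.

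**Results.** For fixed $L$ and any fixed expected regret per item, $O(\log d)$ seasons suffice against a firm that knows the joint distribution. This order is necessary for small regret targets. No sparsity, stationarity, weak dependence or parametric form is assumed. Knowing only that each demand increases stochastically with earlier demands can require $2^{\Omega(\sqrt d)}$ seasons. Knowing only that the mass function is monotone and convex in each item can require $2^{\Omega(d)}$.

**Managerial insights.** One qualitative fact about dependence changes the data requirement from exponential to logarithmic in the number of items. The result concerns information: its constant is very large, and the estimator is not computationally efficient.

*Key words:* newsvendor; non-parametric information; affiliation; total positivity; sample complexity

## 1. Introduction

A newsvendor who knows the demand distribution stocks one of its quantiles. When the distribution is unknown, Xu, Zheng and Jiang (2021) use the signs of the first two derivatives of the density to build an ambiguity set and a protection curve. Their purpose is to decide safely from small samples. For several items, they combine the shapes of the marginal distributions with covariances.

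Their work leads to a basic question: how much data can sign information save? For one item the room is limited. The empirical distribution is already asymptotically minimax among distributions with a monotone density (Kiefer and Wolfowitz 1976). With many dependent items, early demands help to predict later ones, and the relevant joint distribution is an exponentially large object. Here sign information could change the order of the data requirement.

We show that it does, provided that the sign is placed on the interaction between items. A mass function is *affiliated* if its logarithm is supermodular. For a smooth positive density, the corresponding condition is $\partial_i\partial_j\log f\ge0$ for $i\ne j$. We obtain three results for demands in $\{0,\dots,L\}$.

First, every affiliated binary vector has a short approximate description (Theorem 1). Up to a small fraction of errors, each coordinate is a function of a bounded number of fair coins and a bounded number of common factors. There are few factors compared with $d$.

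Second, for fixed $L$ and $\varepsilon$, every affiliated distribution can be estimated to expected relative entropy $\varepsilon d$ from $O(\log d)$ observations (Theorem 2). The estimate gives near-optimal stocking quantities, protection curves for most items, and a guarantee on realized profit (Theorem 3).

Third, the logarithm is necessary, and two natural alternatives to affiliation require superpolynomially many observations (Proposition 1).

Section 2 discusses earlier work. Section 3 gives the model, the structure theorem and the estimator. Section 4 derives the policy, Section 5 compares types of information, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

One stream of research bounds the data needed for inventory decisions. Besbes and Mouchtaki (2023) and Chen and Ma (2024) treat a single item. Levi et al. (2007) and Qin et al. (2026) treat several periods with independent demands. Ban and Rudin (2019) use predictive features within a specified class of decision rules. Lam (2021) shows that, in smooth problems of fixed dimension, common modifications of empirical optimization bring no first-order gain. Our dimension grows, and our benchmark may use any function of past demands.

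A second stream studies affiliation, also called the FKG lattice condition or multivariate total positivity of order two (Fortuin et al. 1971, Karlin and Rinott 1980, Milgrom and Weber 1982). Lauritzen et al. (2021) and Robeva et al. (2021) study maximum likelihood estimation under this constraint. Hütter et al. (2020) obtain rates in two dimensions.

The closest result is that of Soloff et al. (2020). For affiliated Gaussian vectors whose correlations are bounded away from one, they bound the symmetrized relative entropy per coordinate by order $\sqrt{\log d/n}$. Logarithmic sample sizes are also known for graphical models with bounded degree or bounded total interaction (Bresler 2015, Klivans and Meka 2017). We know of no earlier logarithmic bound for all affiliated distributions, even binary ones.

Several ingredients of the proof come from elsewhere.

- The sequential sampler is standard; see Duminil-Copin et al. (2019).
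- Revealing random coordinates to weaken correlations follows Montanari (2008). Chatterjee (2015) uses positivity to control covariances through the variance of a total.
- Lemma 2 adapts the entropy calculation of Gozlan et al. (2021) for the four functions theorem.
- Lemma 3 is related to work on approximate polymorphisms under product distributions (Filmus et al. 2020, Chase et al. 2022). Its proof uses the extension of Lovász (1983).
- We use the junta theorem of Friedgut (1998) and the mixture estimator of Yang and Barron (1999).

## 3. Affiliated Demand, Local Codes and a Non-parametric Estimator

Throughout, $d\ge2$, logarithms are natural unless marked, and $C$ is a universal constant that may change between occurrences. We write $D(f\|g)=\sum_z f(z)\log(f(z)/g(z))$.

### 3.1. Model and non-parametric information

Demand $Z=(Z_1,\dots,Z_d)$ has mass function $f$ on $\{0,\dots,L\}^d$. After observing $Z_{<t}$, the firm stocks $q_t\in[0,L]$ units of item $t$ and earns
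$$\pi_t(q_t,Z_t)=p_t\min\{Z_t,q_t\}-c_tq_t,\qquad 0<c_t<p_t\le1.$$
The items can also be successive periods of a perishable product.

The data are $n$ independent draws from $f$, independent of $Z$. A firm that knows $f$ stocks $q_t^*$, a $(1-c_t/p_t)$-quantile of $f_t=f(\cdot\mid Z_{<t})$. The regret per item of a policy is
$$R(f)=\frac1d\sum_{t=1}^d E\big[\pi_t(q_t^*,Z_t)-\pi_t(q_t,Z_t)\big],$$
where the expectation includes the data.

**Definition 1.** A mass function $f$ is *affiliated* if
$$f(z\vee z')\,f(z\wedge z')\ge f(z)\,f(z')\quad\text{for all }z,z',$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Independent demands are affiliated. So are Markov chains whose transitions have monotone likelihood ratios, and demands that are conditionally independent given a scalar market factor and increase with it in likelihood ratio. Ferromagnetic Ising models on any graph and at any temperature are also included.

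### 3.2. Local codes

For $\alpha\in(0,1/2)$, put
$$m=\lfloor2\alpha d\rfloor,\qquad b=\lceil\log_2(d/\alpha)\rceil,\qquad J=\lceil\alpha^{-2}\rceil .$$

**Definition 2.** Let $\mathcal B$ be a family of Boolean functions on $\{0,1\}^{db}$. A *local code over $\mathcal B$* is a map $\Psi:\{0,1\}^m\times\{0,1\}^{db}\to\{0,1\}^d$ of the form
$$\Psi_i(\xi,V)=h_{i,M_i(\xi)}(V).$$
Here $M_i(\xi)$ is a sum of at most $J$ entries of $\xi$, with repetition allowed, and $h_{i,0},\dots,h_{i,J}\in\mathcal B$.

**Theorem 1.** *There is a universal $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ and $d\ge2$, there is a family $\mathcal B$ such that:*

1. *Each member of $\mathcal B$ depends on at most $\exp(\alpha^{-C})$ bits, and $\log|\mathcal B|\le\exp(\alpha^{-C})\log d$.*
2. *Every affiliated $Z\in\{0,1\}^d$ can be coupled with a random $\xi\in\{0,1\}^m$ and a uniform $V\in\{0,1\}^{db}$ so that some local code $\Psi$ over $\mathcal B$ satisfies*
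$$E\|Z-\Psi(\xi,V)\|_1\le C\alpha d.$$

The entries of $\xi$ are the common factors. Their distribution may be complicated, but it need not be learned. Replacing it by the uniform distribution costs at most $m\log2$ in relative entropy.

The proof generates the coordinates in a random order. After a small initial fraction, the remaining randomness has bounded influence on a typical coordinate, so Friedgut's theorem applies. The difficulty is the dependence on the initial fraction. Affiliation forces this dependence to commute approximately with the sorting of replicas. We show that it is then approximated by single coordinates, which supply the factors.

### 3.3. Estimator

For a finite family $\mathcal G$ of positive mass functions and data $Z^1,\dots,Z^n$, define
$$\hat g=\frac1{n+1}\sum_{s=0}^n g_s,\qquad 
g_s=\frac{\sum_{g\in\mathcal G}g\prod_{l\le s}g(Z^l)}{\sum_{g\in\mathcal G}\prod_{l\le s}g(Z^l)}.\tag{1}$$

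**Theorem 2.** *For $d\ge2$, $L\ge1$ and $\varepsilon\in(0,1/2]$, there is a family $\mathcal G$, depending only on $(d,L,\varepsilon)$, with the following property. If*
$$n\ge\exp\big((L/\varepsilon)^C\big)\log d,\tag{2}$$
*then $E\,D(f\|\hat g)\le\varepsilon d$ for every affiliated $f$ on $\{0,\dots,L\}^d$.*

## 4. Stocking Policies and Guarantees

Let $\hat g_t=\hat g(\cdot\mid Z_{<t})$. The firm stocks a $(1-c_t/p_t)$-quantile $\hat q_t$ of $\hat g_t$. Its planned profit is $v_t=\sum_z\hat g_t(z)\pi_t(\hat q_t,z)$, which is known before $Z_t$ is observed.

Following Xu et al. (2021), call $\kappa$ a *protection curve* for $f_t$ if $\sum_{z\ge y}\kappa(z)\le\sum_{z\ge y}f_t(z)$ for every $y$. For $\eta\in(0,1)$, define $\kappa_t$ by
$$\sum_{z\ge y}\kappa_t(z)=\Big(\sum_{z\ge y}\hat g_t(z)-\eta\Big)^+.$$

**Theorem 3.** *Let $f$ be affiliated on $\{0,\dots,L\}^d$, let (2) hold, and let $\omega,\eta\in(0,1)$.*

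1. *The policy $\hat q$ satisfies $R(f)\le L\sqrt{\varepsilon/2}$.*
2. *The ambiguity set $\{f':D(f'\|\hat g)\le\varepsilon d/\omega\}$ contains $f$ with probability at least $1-\omega$.*
3. *The expected fraction of items for which $\kappa_t$ is not a protection curve for $f_t$ is at most $\varepsilon/(2\eta^2)$.*
4. *The realized average profit satisfies*
$$\mathbb P\Big\{\frac1d\sum_t\pi_t(\hat q_t,Z_t)<\frac1d\sum_tv_t-L\eta\Big\}\le\frac{\varepsilon+1/d}{2\eta^2}.$$

The estimator does not use prices, costs or the selling order. One estimate therefore serves every choice of them.

## 5. Value of Non-parametric Information

We compare affiliation with a weaker notion of positive dependence, and with monotonicity and convexity imposed item by item.

**Proposition 1.** *Let $L=2$, $p_t=1$ and $c_t=1/2$. There is a universal $\gamma>0$ such that, for all large $d$ and every policy, $R(f)\ge\gamma$ for some $f$ in each of the following cases.*

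1. *$f$ is affiliated, and $n\le\log_2d-5$.*
2. *Under $f$, each $Z_t$ is stochastically non-decreasing in $Z_{<t}$, and $n\le2^{\gamma\sqrt d}$.*
3. *$f$ is non-increasing and convex in each coordinate, and $n\le2^{\gamma d}$.*

In this setting, Theorem 3 and part 1 show that the sample complexity under affiliation is $\Theta(\log d)$ for every fixed regret target in $(0,\gamma)$.

Part 2 shows that it is not enough for high demand to predict high demand. Affiliation also requires dependence to stay positive after conditioning on any other items. Part 3 shows that item-by-item shape leaves the requirement exponential.

## 6. Concluding Remarks

For bounded integer demand and fixed accuracy per item, affiliation makes the joint distribution learnable from logarithmically many seasons. Independent demands need a number of seasons that does not grow with $d$. Arbitrary affiliated dependence thus adds only a logarithm to the dependence on $d$.

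The guarantees are averages over items. They assume uncensored data and no inventory carry-over. The constant in (2) is too large to guide practice, and (1) sums over an exponentially large family. It remains open whether a polynomial-time estimator achieves the same order, what the best dependence on $\varepsilon$ is, and whether the dependence on $L$ can be removed.

## Appendix. Proofs

We use the following known results.

- Marginals of affiliated distributions are affiliated (Karlin and Rinott 1980).
- Bounded non-decreasing functions of independent variables have non-negative covariance (Harris 1960).
- Two distributions on a finite cube that are ordered on all non-decreasing functions have a coordinatewise ordered coupling (Strassen 1965).
- For a Boolean function $h$ of uniform bits, let $\operatorname{Inf}(h)$ be the sum over bits of the probability that flipping the bit changes $h$. If $\operatorname{Inf}(h)\le I$ with $I\ge1$, then $2h-1$ has Fourier weight at most $2\alpha$ outside the subsets of size at most $I/\alpha$ of some set of at most $\exp(CI/\alpha)$ bits (Friedgut 1998; O'Donnell 2014, Section 9.6).

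### A.1. The sequential sampler

Let $Z\in\{0,1\}^d$ be affiliated. Obtain $Y$ by flipping each coordinate independently with probability $\alpha<1/2$. The joint mass function of $(Z,Y)$ is a product of log-supermodular functions. Hence $Y$ is affiliated, with a positive mass function $\nu$. The conditional probability that one coordinate of $Y$ equals one, given any others, lies in $[\alpha,1-\alpha]$ and is non-decreasing in them.

Relabel the coordinates by an independent uniform permutation. Conditional means and covariances are computed with the permutation fixed. Outer expectations also average over the permutation unless stated otherwise. Write $\operatorname{avg}_{i>a}=d^{-1}\sum_{i>a}$.

For $i>a$, let $\phi_i^a(x)=E[Y_i\mid Y_{\le a}=x]$. Generate $Y$ from independent uniform variables $U_1,\dots,U_d$ on $[0,1]$ by
$$Y_j=\mathbb I\{U_j\ge1-\phi_j^{j-1}(Y_{<j})\}.\tag{3}$$
Let $Y_i(x,U_{>a})$ be the output when (3) starts from $Y_{\le a}=x$. It is non-decreasing in both arguments and has mean $\phi_i^a(x)$. By Harris's inequality, all covariances between coordinates given $Y_{\le a}$ are non-negative.

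**Lemma 1.** *For $0\le a<d$,*
$$E\operatorname{Var}\Big(\sum_iY_i\,\Big|\,Y_{\le a}\Big)\le\frac{d(d-a)}{a+1}.\tag{4}$$
*For $0\le r<d$, regard $Y_i(Y_{\le r},U_{>r})$ as a function $h_i$ of the first $b$ binary digits of each of $U_{r+1},\dots,U_d$, with everything else fixed. Then*
$$\operatorname{avg}_{i>r}E\operatorname{Inf}(h_i)\le\frac4\alpha\Big(1+\log\frac d{r+1}\Big).\tag{5}$$

*Proof.* The case $a=0$ of (4) is immediate. For $a\ge1$, estimate the total by $(d/a)\sum_{j\le a}Y_j$. The variance formula for sampling without replacement bounds its mean squared error by $d(d-a)/(2a)$. The conditional mean does at least as well, which gives (4).

The label in position $a+1$ is uniform among the remaining labels. Therefore (4) implies
$$\sum_{i>a}E\operatorname{Cov}(Y_i,Y_{a+1}\mid Y_{\le a})\le \frac d{a+1}.$$
Given $Y_{\le a}$, flipping digit $\ell$ of $U_{a+1}$ changes $Y_{a+1}$ with probability at most $2^{1-\ell}$. By monotonicity, a change of $Y_{a+1}$ changes $Y_i$ with probability
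$$\frac{\operatorname{Cov}(Y_i,Y_{a+1}\mid Y_{\le a})}{\operatorname{Var}(Y_{a+1}\mid Y_{\le a})}\le\frac2\alpha\operatorname{Cov}(Y_i,Y_{a+1}\mid Y_{\le a}).$$
Summing over $\ell$, $i$ and $a\ge r$ gives (5). ∎

### A.2. Sorting replicas

A *comparator* replaces vectors $y,y'$ on two wires by $y\vee y'$ and $y\wedge y'$. Fix the bubble-sort network on $k$ wires, which has $\binom k2$ comparators. If its binary input vectors sum to $S$, its outputs are the vectors $\mathbb I\{S\ge u\}$ for $u=1,\dots,k$. A Boolean function $h$ *commutes* with a comparator at inputs $y,y'$ if
$$h(y\vee y')=h(y)\vee h(y'),\qquad h(y\wedge y')=h(y)\wedge h(y').$$

Feed the network $k$ replicas generated by (3), with independent copies of $U_{\le r}$ and a common $U_{>r}$. Let $r\le a<i$, and let $y,y'$ be the first $a$ coordinates of a comparator's inputs. The *defect* of this comparator is
$$\phi_i^a(y\vee y')-\phi_i^a(y\wedge y')-|\phi_i^a(y)-\phi_i^a(y')|\ \ge 0.$$
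Let $\Delta_i^a$ be the sum of the defects of all comparators.

The function $h=Y_i(\cdot,U_{>a})$ is non-decreasing, and $U_{>a}$ is independent of $y,y'$. So $h$ fails the identity for $\vee$ with conditional probability at most $\phi_i^a(y\vee y')-\max\{\phi_i^a(y),\phi_i^a(y')\}$. A symmetric bound holds for $\wedge$, and the two bounds add up to the defect. Consequently,
$$\mathbb P\{h\text{ fails to commute with some comparator}\}\le E\Delta_i^a.\tag{6}$$
Monotonicity also gives
$$\mathbb P\{h(y)\ne h(y')\mid y,y'\}\le|\phi_i^a(y)-\phi_i^a(y')|+\text{defect}.\tag{7}$$

**Lemma 2.** *For integers $k\ge2$ and $1\le r\le A\le d/2$, there is a non-random integer $a\in[A,2A)$ such that*
$$\operatorname{avg}_{i>a}E\Delta_i^a\le2k^2\sqrt{kr/A}.$$

*Proof.* For $j>r$, the full vector $y$ on any wire satisfies $y_j=\mathbb I\{U_j\ge1-s_j\}$, where $s_j$ is determined before step $j$. On an input wire, $s_j=\phi_j^{j-1}(y_{<j})$. A comparator replaces two such thresholds by their maximum and minimum. Thus, at every stage of the network, the $k$ thresholds for coordinate $j$ are a rearrangement of the initial ones.

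Let $\mathrm H$ and $\mathrm{kl}$ denote binary entropy and binary relative entropy. Factor $\nu$ into successive conditional probabilities. Every wire satisfies
$$E[-\log\nu(y)]\ge\sum_{j>r}E\big[\mathrm H(s_j)+\mathrm{kl}\big(s_j,\phi_j^{j-1}(y_{<j})\big)\big].$$
Every input wire satisfies
$$E[-\log\nu(y)]\le r\log2+\sum_{j>r}E\,\mathrm H(s_j).$$

By affiliation, a comparator cannot decrease the product of $\nu$ over the wires. Sum the first inequality over the wires at any stage and the second over the inputs. The entropy terms cancel, so the $\mathrm{kl}$ terms total at most $kr\log2$. By Pinsker's inequality, every wire at every stage satisfies
$$\sum_{j>r}E\big(s_j-\phi_j^{j-1}(y_{<j})\big)^2\le kr.$$
Hence $E|s_{a+1}-\phi_{a+1}^a(y_{\le a})|$, averaged over $a\in[A,2A)$, is at most $\sqrt{kr/A}$.

For $i=a+1$, a defect becomes zero when its four values of $\phi_i^a$ are replaced by the corresponding thresholds. It is therefore at most the sum of four such absolute deviations. So some $a\in[A,2A)$ has $E\Delta_{a+1}^a\le4\binom k2\sqrt{kr/A}$. The random permutation makes $E\Delta_i^a$ the same for all $i>a$. ∎

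### A.3. Approximation by a single coordinate

**Lemma 3.** *Let $N\ge100$ be an integer and $k=N^6$. Let $(W_0,W_1)$ be a vector of independent uniform variables, split into two blocks. Let $X=X(W_0,W_1)\in\{0,1\}^a$ be non-decreasing in $W_1$, and let $h:\{0,1\}^a\to\{0,1\}$ be non-decreasing. Suppose that:*

*(i) $E\operatorname{Var}(h(X)\mid W_0)\ge1/N$;*

*(ii) $\sum_jE\operatorname{Cov}(h(X),X_j\mid W_0)\le e^N$;*

*(iii) when the network is fed $k$ independent copies of $X$, the function $h$ commutes with all comparators with probability at least $1-1/(50N)$.*

*Then $\mathbb P\{h(X)\ne X_j\}\le1/N$ for some $j$.*

*Proof.* For $S\in\{0,\dots,k\}^a$, put $F(S)=\sum_{u=1}^kh(\mathbb I\{S\ge u\})$. Shifting the index $u$ shows that, for integers $t\ge0$,
$$S'_j\le S_j+t\ \text{ for all }j\quad\Longrightarrow\quad F(S')\le F(S)+t.\tag{8}$$
If $h$ commutes with all comparators on inputs $x^1,\dots,x^k$, then
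$$F\Big(\sum_lx^l\Big)=\sum_lh(x^l).\tag{9}$$

Suppose that the conclusion is false. We construct $k$ independent pairs $(X^{l,+},X^{l,-})$ and derive a contradiction. Let $v\ge1/N$ be the left side of (i). Each value of $h(X)$ has probability at least $v$.

*The first pair.* Draw $W_0$ with density $\operatorname{Var}(h(X)\mid W_0)/v$. Given $W_0$, draw $X^{1,+}$ conditionally on $h(X)=1$ and $X^{1,-}$ conditionally on $h(X)=0$. By the theorems of Harris and Strassen, we may couple them so that $X^{1,+}\ge X^{1,-}$. Each has density at most $1/v\le N$ relative to the law of $X$. Moreover,
$$E\|X^{1,+}-X^{1,-}\|_1=\frac1v\sum_jE\operatorname{Cov}(h(X),X_j\mid W_0)\le Ne^N.\tag{10}$$

*The other pairs.* With probability $\theta=N^{-7/2}$, pair $l\ge2$ is *split*: its members are drawn independently, conditionally on $h(X)=1$ and $h(X)=0$ respectively. Otherwise both members equal one draw of $X$. The density of either member relative to the law of $X$ has second moment at most $1+\theta^2N=1+1/k$.

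Each of the two $k$-tuples therefore has a density with second moment at most $eN$, relative to $k$ independent copies of $X$. By (iii) and the Cauchy–Schwarz inequality, (9) holds for both tuples with probability at least $1-2\sqrt{e/50}>1/2$.

Count the first pair as split, and let $M$ be the number of split pairs. When (9) holds for both tuples, their values of $F$ differ by $M$. By (8), some coordinate $j$ then equals one in the first member and zero in the second member of every split pair. Say that such a coordinate *survives*. We have shown that some coordinate survives with probability greater than $1/2$.

On the other hand, $\mathbb P\{h(X)\ne X_j\}>1/N$ for every $j$. So each pair $l\ge2$ eliminates $j$ with probability at least $\theta/N$. By (10) and independence, the expected number of survivors is at most
$$Ne^N(1-\theta/N)^{k-1}\le N\exp(N-N^{3/2}/2)<1/2.$$
This is a contradiction. ∎

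We now apply Lemma 3 at every scale. Let $\Theta=Y_{\le r}$, and let $U^*$ be an independent copy of $U$. The distance between two Boolean functions of $\Theta$ is the probability over $\Theta$ that they differ.

**Lemma 4.** *Let $N\ge100$ and $r\ge1$ be integers with $2N^{34}r\le d$ and $\log(d/r)\le N/4$. Let $a$ be given by Lemma 2 with $k=N^6$ and $A=N^{34}r$. There is a list $\mathcal D$ of at most $2+3N^{34}r$ Boolean functions of $\Theta$, determined by the permutation and $U^*_{\le a}$, such that*
$$\operatorname{avg}_{i>a}E\operatorname{dist}\big(Y_i(\cdot,U^*_{>r}),\mathcal D\big)\le C/N.$$

*Proof.* Put $N_g=2^gN$ and $r_g=\lfloor2^{-36g}r\rfloor$, and let $G$ be the first index with $r_G=0$. For $g<G$, apply Lemma 2 with $r_g$ in place of $r$, with $k=N_g^6$, and with
$$A=N_g^{34}r_g\le4^{-g}N^{34}r.$$
This gives an integer $a_g$ whose average defect is at most $2N_g^{-2}$. We have $a_0=a$, $a_g\le a$ and $\sum_ga_g\le3N^{34}r$.

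Let $X^g$ be the first $a_g$ outputs of (3) run with $(U_{\le r_g},U^*_{>r_g})$. Given $U^*$ and the permutation, $X^g$ is a function of $\Theta$. Let $\mathcal D$ consist of the two constants and all coordinates of all $X^g$, $g<G$.

For $i>a$, put
$$H_g=Y_i(Y_{\le r_g},U^*_{>r_g}),\qquad D_g=\operatorname{dist}(H_g,\mathcal D).$$
The function $H_G$ is constant, so $D_G=0$.

Fix $g<G$, the permutation and $U^*_{>r_g}$. Consider Lemma 3 with $N_g$ in place of $N$ and
$$X=X^g,\quad h=Y_i(\cdot,U^*_{>a_g}),\quad W_0=U_{\le r_{g+1}},\quad W_1=(U_j)_{r_{g+1}<j\le r_g}.$$
Then $h(X)=H_g$. We examine the three conditions.

*Condition (iii).* By (6) and Markov's inequality, it fails with probability at most $100/N_g$, on average over $i$.

*Condition (ii).* By the law of total covariance and Harris's inequality, fixing $U^*_{>r_g}$ can only lower the expected conditional covariances. So by (4), the mean of the sum in (ii), averaged over $i$, is at most
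$$\frac d{r_{g+1}+1}\le2^{36(g+1)}\frac dr\le e^{N_g/2}.$$
The average probability that (ii) fails is therefore at most $e^{-N_g/2}\le1/N_g$.

*Condition (i).* The function $H_{g+1}$ arises from $H_g$ by replacing $W_1$ with the corresponding entries of $U^*$, which have not been fixed. If (i) fails, the conditional mean of $\operatorname{dist}(H_g,H_{g+1})$ is thus below $2/N_g$. In that case use
$$D_g\le D_{g+1}+\operatorname{dist}(H_g,H_{g+1}).$$

If all three conditions hold, Lemma 3 gives $D_g\le1/N_g$. Combining the cases,
$$\operatorname{avg}_{i>a}ED_g\le\operatorname{avg}_{i>a}ED_{g+1}+C/N_g.$$
Summing over $g$ proves the lemma. ∎

### A.4. Proof of Theorem 1

Set
$$T=\lceil\alpha^{-8}\rceil,\qquad N=\lceil\alpha^{-9}\rceil,\qquad K=2N^{34},\qquad I=2N/\alpha^2 .$$
Choose $\alpha_0$ so small that $N\ge100$ and $\log(2K^T/\alpha)\le N/4$ whenever $\alpha\le\alpha_0$.

*Step 1: the family $\mathcal B$.* Let $Q=\exp(CI/\alpha)$ be the bound in Friedgut's theorem. For each set of at most $Q$ of the $db$ bits, consider the multilinear polynomials of degree at most $I/\alpha$ in those bits. Take a minimal $\sqrt\alpha$-net of their $L^2$ unit ball. Let $\mathcal B$ consist of the indicators that a net polynomial is positive. Then
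$$\log|\mathcal B|\le Q\log(db+1)+(Q+1)^{I/\alpha}\log(3/\sqrt\alpha)\le\exp(\alpha^{-C})\log d.$$
By Friedgut's theorem, every Boolean function with influence at most $I$ differs from some member of $\mathcal B$ with probability at most $3\alpha$.

*Step 2: choice of scale.* Let $\rho=\lfloor\alpha d/K^T\rfloor$, and suppose first that $\rho\ge1$. The quantity
$$\Gamma(s)=\frac1d\sum_iE\big[(E[Y_i\mid Y_{\le s}])^2\big]$$
is non-decreasing in $s$ and lies in $[0,1]$. So some $r=\rho K^j$ with $0\le j<T$ satisfies $\Gamma(Kr)-\Gamma(r)\le1/T$.

We have $Kr\le\alpha d$ and $d/r\le2K^T/\alpha$, so Lemma 4 applies. It gives an integer $a<Kr$ and a list $\mathcal D$ of at most $2+3\alpha d/2\le m$ functions. Let $\xi$ be their values at $\Theta$, padded with zeros. Writing $\mu_i(\Theta)=E[Y_i\mid\Theta]$, orthogonality of martingale increments gives
$$\operatorname{avg}_{i>a}E|\phi_i^a(Y_{\le a})-\mu_i(\Theta)|\le T^{-1/2}\le\alpha^4.\tag{11}$$

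*Step 3: approximating the conditional means.* Replace $Y_i(\cdot,U^*_{>r})$ by its nearest member of $\mathcal D$, and average over $U^*_{>a}$. The list does not depend on $U^*_{>a}$. So a convex combination of entries of $\xi$ approximates $\phi_i^a(X^0)$, with average $L^1$ error at most $C/N$.

Sampling $J$ entries according to the weights of this combination adds expected error at most $J^{-1/2}\le\alpha$. Also, $(\Theta,X^0)$ has the law of $(\Theta,Y_{\le a})$. By (11), we can therefore choose sums $M_i$ of $J$ entries of $\xi$ with
$$\operatorname{avg}_{i>a}E|\mu_i(\Theta)-M_i/J|\le C\alpha.\tag{12}$$
The entries chosen depend only on the permutation and $U^*_{\le a}$.

*Step 4: only the conditional mean matters.* For two values $\vartheta,\vartheta'$ of $\Theta$, put
$$\delta_i(\vartheta,\vartheta')=\mathbb P_U\{Y_i(\vartheta,U_{>r})\ne Y_i(\vartheta',U_{>r})\}.$$
Apply (7) to the first comparator and use the triangle inequality. This gives
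$$\delta_i(\vartheta,\vartheta')\le|\mu_i(\vartheta)-\mu_i(\vartheta')|+e_i(\vartheta,\vartheta')$$
for a function $e_i\ge0$. By (11) and Lemma 2, independent copies $\Theta,\Theta'$ satisfy
$$\operatorname{avg}_{i>a}E\,e_i(\Theta,\Theta')\le2\alpha^4+2N^{-2}\le4\alpha^4.$$

Fix the permutation and $U^*_{\le a}$. For each possible value $\sigma$ of $M_i$, independently draw a representative $\vartheta_{i,\sigma}$ from the law of $\Theta$ given $M_i=\sigma$. Then $\vartheta_{i,M_i}$ has the law of $\Theta$.

The values $\sigma$ with probability below $\alpha/(J+1)$ have total probability at most $\alpha$. On the other values, the pair $(\Theta,\vartheta_{i,M_i})$ has density at most $(J+1)/\alpha\le3\alpha^{-3}$ relative to two independent copies of $\Theta$. Averaging and using (12), we obtain
$$\operatorname{avg}_{i>a}E\,\delta_i(\Theta,\vartheta_{i,M_i})\le\alpha+2C\alpha+12\alpha.\tag{13}$$

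*Step 5: the code.* Let $V$ contain the first $b$ digits of each $U_j$ with $j>r$, padded with fresh fair bits. It is uniform and independent of $\Theta$.

Replace the later digits of $U_{>r}$ by independent copies, and hold these copies fixed. This changes a run of (3) with probability at most $d2^{-b}\le\alpha$. Indeed, the first change requires a threshold to lie in the dyadic interval that contains $U_j$.

Each $Y_i(\vartheta_{i,\sigma},\cdot)$ is now a Boolean function of $V$. Let $h_{i,\sigma}$ be its nearest member of $\mathcal B$. By (5), the function selected by $\sigma=M_i$ has average expected influence at most $2N/\alpha=\alpha I$. Its influence therefore exceeds $I$ with average probability at most $\alpha$. Otherwise Step 1 bounds the approximation error by $3\alpha$.

Define the first $a\le\alpha d$ coordinates of the code arbitrarily. Together with (13), these bounds give
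$$E\|Y-\Psi(\xi,V)\|_1\le C\alpha d.$$
Some realization of the permutation, $U^*$, the representatives and the fixed digits attains this bound. Fix it and undo the permutation. Finally, draw $Z$ from its conditional law given $Y$ and use $E\|Z-Y\|_1=\alpha d$.

If $\rho=0$, then $\log d\le N/4$. Take $r=a=0$ and $M_i=0$, and apply Step 5 directly. ∎

### A.5. Proof of Theorem 2

First let $L=1$. Let $\beta=C\alpha\le1/2$ be the error rate in Theorem 1. Let $W(z\mid y)$ be the channel that flips each bit independently with probability $\beta$. For each local code, define
$$g_\Psi(z)=E\,W\big(z\mid\Psi(\xi',V)\big),$$
where $\xi'$ and $V$ are independent and uniform. Let $\mathcal G$ be the family of these mass functions. Counting codes gives
$$\log|\mathcal G|\le d\big[J\log(m+1)+(J+1)\log|\mathcal B|\big]\le\exp(\alpha^{-C})\,d\log d.$$

Given $f$, take the coupling and code from Theorem 1, and put $\hat Z=\Psi(\xi,V)$. For all $z,x,v$,
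$$\mathbb P\{Z=z,\xi=x,V=v\}\le\mathbb P\{V=v\}=2^m\,\mathbb P\{\xi'=x,V=v\}.$$
Hence $g_\Psi(z)\ge2^{-m}f(z)\,E[W(z\mid\hat Z)\mid Z=z]$. Jensen's inequality yields
$$D(f\|g_\Psi)\le m\log2+E[-\log W(Z\mid\hat Z)]\le d\big(2\alpha+\beta\log(1/\beta)+2\beta\big).\tag{14}$$

For general $L$, encode $Z$ by the $dL$ bits $\mathbb I\{Z_t\ge y\}$, $1\le y\le L$. The encoding is injective and preserves $\vee$ and $\wedge$, so the encoded vector is affiliated. Apply the binary construction with $\alpha$ equal to a small universal multiple of $(\varepsilon/L)^2$. Decode by summing the bits of each item, which cannot increase relative entropy. By (14), the resulting family satisfies
$$\min_{g\in\mathcal G}D(f\|g)\le\varepsilon d/2,\qquad\log|\mathcal G|\le\exp\big((L/\varepsilon)^C\big)\,d\log d.$$

The chain rule gives
$$\sum_{s=0}^nE\,D(f\|g_s)=D\Big(f^{\otimes(n+1)}\,\Big\|\,\frac1{|\mathcal G|}\sum_{g\in\mathcal G}g^{\otimes(n+1)}\Big)\le\frac{(n+1)\varepsilon d}2+\log|\mathcal G|.$$
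By convexity, $E\,D(f\|\hat g)\le\varepsilon d/2+\log|\mathcal G|/(n+1)$. This is at most $\varepsilon d$ when the constant in (2) is large enough. ∎

### A.6. Proof of Theorem 3

Fix the data, and let $\tau_t$ be the total variation distance between $f_t$ and $\hat g_t$. The chain rule and Pinsker's inequality give
$$\sum_tE_f\tau_t^2\le D(f\|\hat g)/2.\tag{15}$$

The function $z\mapsto\pi_t(q_t^*,z)-\pi_t(\hat q_t,z)$ has range of length at most $L$ and non-positive mean under $\hat g_t$. Its mean under $f_t$ is therefore at most $L\tau_t$. By (15), the regret per item given the data is at most
$$L\sqrt{D(f\|\hat g)/(2d)}.\tag{16}$$
This bound holds for any two mass functions. Averaging it over the data proves part 1.

Part 2 is Markov's inequality. For part 3, note that $\kappa_t$ is a protection curve whenever $\tau_t\le\eta$, and apply Markov's inequality to (15).

Let $\mathcal E$ be the event in part 4. Under $\hat g$, the terms $\pi_t(\hat q_t,Z_t)-v_t$ are martingale differences with conditional range at most $L$. The Azuma–Hoeffding inequality gives $\mathbb P_{\hat g}(\mathcal E)\le e^{-2\eta^2d}$. Data processing gives
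$$\mathbb P_f(\mathcal E)\log\frac1{\mathbb P_{\hat g}(\mathcal E)}\le D(f\|\hat g)+\log2.$$
Combining the two bounds and averaging over the data proves part 4. ∎

### A.7. Proof of Proposition 1

In each part we draw $f$ at random and bound the average regret from below. In parts 1 and 2, the first $s=\lceil d/2\rceil$ demands are independent fair bits, and every later demand is a Boolean function of them. The benchmark therefore knows each later demand before ordering. The expected regret on the first $s$ items is non-negative.

*Part 1.* Each later item copies one of the first $s$ items, chosen independently and uniformly. The law is uniform on a sublattice, so it is affiliated.

Given the data, the source of item $t$ is uniform on the first-block items that match it in all $n$ seasons. Their number $B$ has the law of $1+\mathrm{Bin}(s-1,2^{-n})$, so $E[1/B]\le2^n/s$. The posterior probability $P$ that $Z_t=1$ is the average of their new demands.

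The policy earns at most
$$E(P-1/2)^+\le\tfrac12\sqrt{2^n/s}\le1/8$$
on item $t$, while the benchmark earns $1/4$. At least a third of the items are later items, so the average regret is at least $1/24$.*Part 2.* We use random clauses in the manner of Talagrand (1996). Let $w=\lfloor\sqrt s\rfloor$, and draw $2^w$ independent uniform $w$-subsets of the first block. A subset is *active* if all its demands equal one. Each later item selects each subset by an independent fair coin. Its demand is one exactly when a selected subset is active. Thus $Z_t$ is stochastically non-decreasing in $Z_{<t}$.

With probability bounded away from zero, the new first block has between $s/2+w$ and $s/2+2w$ ones. Each subset is then active independently, with probability between $2^{-w}$ and $e^42^{-w}$. So exactly one is active with probability bounded away from zero.

That subset was active in some past season with probability at most $n2^{-w}$. If it was not, then $Z_t$ is a fair coin even to a firm that is told the subsets, and the conditional regret is $1/4$. The average regret is therefore bounded away from zero for $n\le2^{w-1}$.

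*Part 3.* Let $f$ be the equal mixture of $M=\lfloor e^{d/1152}\rfloor$ product distributions. Each factor of each product is chosen by an independent fair coin to be either the point mass at $0$ or the uniform distribution on $\{0,1,2\}$. Then $f$ is non-increasing and convex in each coordinate.

A firm that knows the season's component earns $1/12$ per item on average. Each component has relative entropy at most $\log M$ from $f$. By (16), the benchmark earns on average at least
$$\frac1{12}-2\sqrt{\frac{\log M}{2d}}\ge\frac1{24}.$$

With probability at least $1-n/M$, the new season's component did not generate any data. The new demands are then independent of the data and of one another, with $\mathbb P\{Z_t\ge1\}=1/3$. No order earns positive expected profit in this case. In the remaining case, profit is at most one per item. The average regret is therefore at least $1/24-n/M$. ∎
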